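# The Price of Freezing: Exact Exponents for Tempered Horseshoe Gaussian Process Posteriors in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Horseshoe Gaussian processes cope with high-dimensional inputs by shrinking the inverse lengthscales of irrelevant coordinates, with a strength set by a global scale $\tau$. The optimality results of Castillo and Randrianarisoa take $\tau$ below $n^{-1/2}d^{-2}$ for one layer, and $\tau=n^{-1}d^{-2}$ for several. We determine how far these choices can be relaxed. Consider regression with uniform design, $d$ and $1/\tau\ge1$ at most polynomial in $n$, and a fixed structure with minimax rate $\varepsilon_n$. Put $\lambda=\tau d$. Up to factors $n^{o(1)}$, the worst-case quadratic risk of a draw from the tempered posterior is
$$\varepsilon_n^2+\frac{\min\{n,\,d,\,\lambda\sqrt n\}}{n}\qquad\text{and}\qquad \varepsilon_n^2+\frac{\min\{n,\,d,\,(\lambda\sqrt n)^{1/2}+\lambda^2\}}{n}.$$
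The first formula is for one layer and sparse Hölder classes. The second is for compositional classes and the deep prior with random architecture, if its first layer has finite mean width. Depth therefore tolerates weaker shrinkage. The reason is that imperfectly frozen coordinates act as noise, which hidden layers can suppress with an analog error-correcting code. For $d\ge n$, $\tau=1/d$ and a smooth non-constant function of one coordinate, sufficiently deep priors of fixed width have contraction exponent exactly $1/4$, $1/3$ or $3/8$, according as the width is one, two, or at least three.

## 1. Introduction

Gaussian process (GP) priors with random lengthscales adapt to the smoothness of a regression function [22], and one lengthscale per coordinate gives adaptation to anisotropy [2]. When few of the $d$ coordinates matter, optimal rates can be obtained by adding a discrete prior on the set of active variables [23]. The same holds for deep GPs [10], with a discrete prior on the composition structure [11]. Practitioners usually prefer continuous shrinkage of the inverse lengthscales; see the survey [4].

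Castillo and Randrianarisoa [7] gave a theory for this practice. They put independent horseshoe priors [5] of scale $\tau$ on the inverse lengthscales. Small values *freeze* the paths in irrelevant directions, and tempered posteriors attain near-minimax rates even when $d$ grows polynomially. Their Corollary 3 treats one layer with $\tau=(n^{1+\delta}d^4)^{-1/2}$. Their Theorem 4 treats the deep prior with first-layer scale $\tau=n^{-1}d^{-2}$. These results raise two questions.

1. *How much freezing is needed?* These scales are far below those used in linear problems. With boundedly many signals, the usual order is $1/d$ for normal means [21], and $1/(d\sqrt n)$ is recommended in linear regression [16]. It is observed in [7] that the sufficient condition used there fails for fixed $\tau$ and large $d$, but no lower bound for the posterior is proved.

2. *Does depth make freezing harder?* Composition can amplify errors, and the deep result of [7] uses a smaller scale than the shallow one. Is this necessary?

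We answer both questions at the level of polynomial exponents, for uniform design and fixed intrinsic dimensions. Our contributions are the following.

1. We find the exponent of the worst-case tempered posterior risk for all polynomial $d$ and $\tau\le1$. This is done for one layer (Theorem 1) and for the deep prior whose first layer has finite mean width (Theorem 2). For $d\ge n$, both priors attain the minimax exponent at every smoothness if and only if $\tau\le n^{o(1)}/(d\sqrt n)$.

2. We show that depth helps. The first layer can write a coordinate on a long folded curve, and later layers can read it back with an error far below the noise level. The curves are variants of the analog codes of Shannon [18] and Kotel'nikov [13], and in particular of shift-map codes [9, 20]. We compute their prior cost and prove that it is optimal. This also gives the exact effect of a fixed width on smooth functions of one coordinate (Theorem 3).

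3. We prove an upper bound on prior mass that holds whatever measurable map is placed on top of the first layer (Theorem 4). The width of that layer enters only as a prefactor.

Our lower bounds pass from prior mass to posterior mass as in Castillo [6], who treats Gaussian priors. The closest separation between shallow and deep priors is due to Giordano, Ray and Schmidt-Hieber [12]. It compares with a single Gaussian prior and relies on compositional structure in the truth. Ours compares with a hierarchical prior and occurs already for $f_0(x)=x_1$.

Section 2 gives the setting. Sections 3 and 4 state the results, which are discussed in Section 5. Section 6 derives them from the prior mass bounds of Section 7, whose proofs are in the appendices.

*Notation.* Let $I=[-1,1]$ and $\Psi(y)=(y\wedge1)\vee(-1)$, applied coordinatewise to vectors. Products of vectors are also coordinatewise. We write $a_n\preceq b_n$ if, for each $\eta>0$, $a_n\le n^\eta b_n$ for large $n$. We write $a_n\approx b_n$ if $a_n\preceq b_n\preceq a_n$. The letter $\xi$ denotes a standard normal variable or vector. Positive constants $c,C$ may change from line to line and never depend on $n,d,\tau$.

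## 2. The horseshoe GP priors in high dimension

We observe $n$ independent copies of $(X,Y)$, where $Y=f_0(X)+\sigma_0\xi$ and $\sigma_0>0$ is known. The design $X$ is independent of $\xi$ and has the uniform law $\mu$ on $I^d$. The norm of $L^2(\mu)$ is $\|\cdot\|$. Throughout, for some fixed $C_0$,
$$d\to\infty,\qquad d\le n^{C_0},\qquad n^{-C_0}\le\tau\le1,\qquad \lambda:=\tau d. \tag{1}$$

### 2.1. Structural assumptions

We use the classes of [7]. The class $\mathcal F_{VS}(K,\beta,p,s)$ consists of the functions $I^p\to I$ that depend on at most $s$ coordinates and have $\beta$-Hölder norm at most $K$.

The class $\mathcal F_{deep}$ consists of compositions $h_{q^*}\circ\dots\circ h_0$. Here $h_i:I^{p_i}\to I^{p_{i+1}}$, with $p_0=d$ and $p_{q^*+1}=1$, and the components of $h_i$ lie in $\mathcal F_{VS}(K,\beta_i,p_i,t_i)$. All parameters other than $d$ are fixed. Set
$$\alpha_i=\prod_{l>i}(\beta_l\wedge1),\qquad \omega=\max_i\frac{t_i}{\alpha_i\beta_i},\qquad \varepsilon_n=n^{-1/(2+\omega)}.$$
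The case $q^*=0$ is $\mathcal F_{VS}(K,\beta,d,s)$, with $\varepsilon_n=n^{-\beta/(2\beta+s)}$.

We assume that $t_i\le\min(p_0,\dots,p_i)$ and that $K\ge2$ is large enough. Then every estimator has worst-case squared risk at least $c\varepsilon_n^2$, by [19] and [17, Theorem 3]. Those results are for fixed dimension. They apply here because additional independent design coordinates only randomise the estimator.

### 2.2. Key ingredients

For a prior $\Pi$ on functions $I^d\to I$ and $\rho\in(0,1]$, let $\Pi_\rho[\,\cdot\mid X,Y]$ be the posterior formed with the $\rho$-th power of the likelihood. It is called *tempered* if $\rho<1$. We study
$$\mathcal R_n=\sup_{f_0\in\mathcal F}E_{f_0}\int\|f-f_0\|^2\,d\Pi_\rho(f\mid X,Y).$$
By Jensen's inequality, $\mathcal R_n\ge c\varepsilon_n^2$ for the classes above.

Given $f_0$, define the *cost* of accuracy $\varepsilon$ by
$$\Phi(\varepsilon)=-\log\Pi[\|f-f_0\|\le\varepsilon].$$
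Likewise, the cost of an event is minus the logarithm of its probability. The next lemma is standard; see [24, 3] for (a) and [6] for (b). Appendix D contains a proof.

**Lemma 1.** *Let $|f_0|\le1$ and $\varepsilon,\zeta>0$. The following hold with $C=C(\rho,\sigma_0)$.*

(a) *If $\rho<1$, then $E_{f_0}\int\|f-f_0\|^2d\Pi_\rho(f\mid X,Y)\le C\{\varepsilon^2+\Phi(\varepsilon)/n\}$.*

(b) *If $\rho\le1$, then $E_{f_0}\Pi_\rho[\|f-f_0\|\le\zeta\mid X,Y]\le e^{Cn\varepsilon^2+\Phi(\varepsilon)-\Phi(\zeta)}+C/(n\varepsilon^2)$.*

### 2.3. The priors

For $A\in\mathbb R_+^p$, let $W^A$ be the centred GP on $I^p$ with covariance
$$\mathcal K_A(x,x')=\exp\Big\{-\sum_jA_j^2(x_j-x_j')^2\Big\}.$$
A horseshoe variable of scale $\tau$ is $\tau|\xi|$ times an independent standard half-Cauchy variable. The prior $\mathsf{HGP}(\tau)$ is the law of $\Psi(W^A)$ when the scalings $A_j$ are independent horseshoe variables of scale $\tau$.

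A deep prior is the law of $g_q\circ\dots\circ g_0$, where $g_i:I^{d_i}\to I^{d_{i+1}}$, $d_0=d$ and $d_{q+1}=1$. The components of the $g_i$, called *units*, are independent. Those of the first layer $g_0$ have law $\mathsf{HGP}(\tau)$. Those of $g_i$, $i\ge1$, have law $\mathsf{HGP}(\tau_i)$ with $\tau_i>0$ fixed. As in [7], there are two versions.

- In $\mathsf{Deep\text{-}HGP}$, the architecture $(q,d_1,\dots,d_q)$ has a fixed prior that charges every architecture. We add the assumption $E\,d_1<\infty$.
- In $\mathsf{Deep\text{-}HGP}(q,D)$, the depth $q$ is fixed and $d_1=\dots=d_q=D$.

## 3. Main results I: the price of freezing in the shallow case

**Theorem 1** (one layer). *Assume (1). Let $\Pi=\mathsf{HGP}(\tau)$, $\mathcal F=\mathcal F_{VS}(K,\beta,d,s)$ and $0<\rho<1$. Then*
$$\mathcal R_n\approx\varepsilon_n^2+\frac1n\min\{n,\ d,\ \lambda\sqrt n\}.$$
*The lower bound also holds for $\rho=1$.*

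The quantity $\min\{d,\lambda\sqrt n\}$ is the order of the expected number of scalings that exceed $n^{-1/2}$ under the prior. Each of them adds about $1/n$ to the risk.

**Remark 1.** For fixed $\tau\le 1$ and $d\le n$, Theorem 1 gives $\mathcal R_n\approx\varepsilon_n^2+d/n$. The suboptimality anticipated in [7, Section 3.2] is therefore real. The lower bound $\mathcal R_n\succeq d/n$ for $d\le n$ also holds for exponential scalings of fixed rate. Indeed, Case B in Section 6.1, with $\tau=1$, uses only that $P(A_1\le a)\ge ca$ for $a\le1$ and that $EA_1^{-r}<\infty$ for $0<r<1$.

## 4. Main results II: error correction by depth

### 4.1. Random architecture

**Theorem 2** (deep prior). *Assume (1). Let $\Pi=\mathsf{Deep\text{-}HGP}$ with $E\,d_1<\infty$, let $\mathcal F=\mathcal F_{deep}$ and $0<\rho<1$. Then*
$$\mathcal R_n\approx\varepsilon_n^2+\frac1n\min\big\{n,\ d,\ (\lambda\sqrt n)^{1/2}+\lambda^2\big\}.$$
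*The lower bound also holds for $\rho=1$.*

If $\lambda=n^\gamma$ with $|\gamma|<1/2$, then $(\lambda\sqrt n)^{1/2}+\lambda^2$ is polynomially smaller than $\lambda\sqrt n$.

Here is the intuition. The irrelevant coordinates add to each first-layer unit a noise whose variance is about $\sigma^2=\sum A_j^2$, summed over those coordinates. Reaching a level $\sigma\le1$ costs $\lambda^2/\sigma^2$. A single layer needs $\sigma\le\varepsilon$ to achieve accuracy $\varepsilon$.

A deep prior can instead write $x_1$ on a curve of length $\ell$, at cost $\ell$, and recover it with error $\sigma/\ell$. Minimising $\lambda^2/\sigma^2+\sigma/\varepsilon$ over $\sigma\le1$ gives the order $(\lambda/\varepsilon)^{2/3}+\lambda^2$. Balancing this with $n\varepsilon^2$ gives the formula. Most of the work lies in showing that no other mechanism is cheaper.

**Corollary 1** (sharp thresholds). *In the settings of Theorems 1 and 2, let $d\ge n$. Then $\mathcal R_n\approx\varepsilon_n^2$ if and only if*
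$$\tau\preceq\frac{\sqrt n\,\varepsilon_n^2}{d}\quad\text{for }\mathsf{HGP}(\tau),\qquad\quad \tau\preceq\frac{\min\{n^{3/2}\varepsilon_n^4,\ \sqrt n\,\varepsilon_n\}}{d}\quad\text{for }\mathsf{Deep\text{-}HGP}.$$
*For either prior, this holds for all smoothness indices if and only if $\tau\preceq1/(d\sqrt n)$.*

This follows by comparing the two terms in each theorem. For $d\ge n$, the scale in [7, Theorem 4] can thus be raised by the factor $d\sqrt n$ without losing the adaptive exponent, and by no further power of $n$. The threshold agrees with the calibration that Piironen and Vehtari [16] proposed for linear models.

**Example 1.** Let $d\ge n$, $\tau=1/d$ and $\mathcal F=\mathcal F_{VS}(K,\beta,d,s)$. Then $\mathcal R_n^{1/2}\approx\varepsilon_n\vee n^{-1/4}$ for one layer, and $\mathcal R_n^{1/2}\approx\varepsilon_n\vee n^{-3/8}$ for the deep prior. The minimax exponent is attained exactly for $\beta\le s/2$ and for $\beta\le3s/2$, respectively.

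### 4.2. Fixed width

The next result concerns individual regression functions.

**Theorem 3.** *Assume (1), with $d\ge n$ and $\lambda=n^\gamma$ for some $0\le\gamma<1/2$. Let $f_0(x)=F(x_1)$, where $F:I\to I$ is $C^\infty$ and non-constant. Let $\Pi=\mathsf{Deep\text{-}HGP}(q,D)$ with $q\ge D+1$, let $0<\rho<1$, and set*
$$r_n=\Big(\frac{\lambda^2}{n}\Big)^{\frac{D}{2D+2}}\vee\ \lambda^{1/4}n^{-3/8}.$$
*Then for every $\eta>0$,*
$$E_{f_0}\Pi_\rho\big[n^{-\eta}r_n\le\|f-f_0\|\le n^\eta r_n\mid X,Y\big]\to1.$$

For $\tau=1/d$ this gives the following rates.

| width $D$ | $1$ | $2$ | $\ge3$ |
|---|---|---|---|
| rate $r_n$ | $n^{-1/4}$ | $n^{-1/3}$ | $n^{-3/8}$ |

One unit suffices to represent $f_0$. It is shown in [7, Theorem 3] that surplus units preserve the minimax rate in fixed dimension. Here they improve the exponent.

## 5. Discussion and open questions

In the setting studied here, depth does not call for stronger freezing. The smaller scale in the deep result of [7] comes from a proof that approximates each true layer in supremum norm. The prior has cheaper ways to approximate $f_0$, with hidden layers unrelated to the true composition.

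*Scope.* The results of [7] have explicit logarithmic factors, allow any design, and let the intrinsic dimension grow slowly. Ours identify exponents only, and keep the intrinsic dimension fixed. The proofs of our upper bounds work for any design. The lower bounds use uniformity, and some such assumption is needed, since constant irrelevant coordinates create no noise.

*Open questions.* For $\rho=1$ we prove lower bounds only. The lower bounds also concern posterior draws, so it remains open whether the posterior mean does better in some regimes by averaging out the noise.

## 6. Proof of the main results

*Preliminaries.* In the proofs of Theorems 1 and 2, let $L_n$ be the minimum appearing in the statement.

For the upper bounds, put $\varepsilon^2=\varepsilon_n^2+L_n/n$. Since $\mathcal R_n\le4$, we may assume $\varepsilon\le1$, so that $L_n<n$. By Lemma 1(a), it suffices to prove $\Phi(C\varepsilon)\preceq n\varepsilon^2$ uniformly over $\mathcal F$. Note that $\varepsilon^{-\omega}\le n\varepsilon^2$.

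For the lower bounds, fix $\eta\in(0,1/2)$. It suffices to prove $\mathcal R_n\ge cn^{-4\eta}L_n/n$ for large $n$. Since $\mathcal R_n\ge c\varepsilon_n^2\ge c/n$, we may assume $L_n\ge n^{3\eta}$. Passing to subsequences, we may also assume that one of the cases below holds for all $n$. Lemma 1(b) gives, for any $f_0=f_{0,n}$ and $\rho\le1$,
$$n\varepsilon^2\to\infty\ \text{ and }\ \frac{\Phi(\zeta)-\Phi(\varepsilon)}{n\varepsilon^2}\to\infty\quad\Longrightarrow\quad E_{f_0}\Pi_\rho[\|f-f_0\|\le\zeta\mid X,Y]\to0. \tag{2}$$
If $f_0\in\mathcal F$, the conclusion implies $\mathcal R_n\ge\zeta^2/2$ for large $n$.

### 6.1. Proof of Theorem 1

*Upper bound.* Mollify $f_0$ as in Section 7.2, with frequencies $\varepsilon^{-1/\beta}$ in its $s$ variables. Lemma 3 with $\sigma=\varepsilon$ gives
$$\Phi(C\varepsilon)\preceq\varepsilon^{-s/\beta}+\min\{d,\lambda^2/\varepsilon^2\}\le2n\varepsilon^2.$$

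*Lower bound, Case A: $d\ge n^\eta L_n$.* Then $L_n=\min\{n,\lambda\sqrt n\}$. Take $f_0(x)=x_1$ and $\varepsilon^2=L_n/n$.

We have $\Phi(2\varepsilon)\preceq L_n$. This is trivial if $L_n=n$. Otherwise it follows from Lemma 3, because $\lambda^2/\varepsilon^2=L_n$. In either case $\lambda^2/\varepsilon^2\ge L_n$, so Theorem 4(ii) with $D=1$ gives
$$\Phi(n^{-\eta/2}\varepsilon)\ge cn^\eta L_n-C.$$
By (2), $\mathcal R_n\ge n^{-\eta}L_n/(2n)$.

*Case B: $d<n^\eta L_n$.* Then $n^{3\eta}\le d<n^{1+\eta}$ and $\tau>a:=n^{-1/2-\eta}$. Take $f_0=0$ and $\varepsilon^2=d/n$.

By Lemma 6(a), all scalings are at most $a$ with probability at least $(ca/\tau)^d$. Given such scalings, write
$$W^A(x)=e^{-\sum_jA_j^2x_j^2}\,W^A(0)+R(x).$$
The field $R$ is independent of $W^A(0)$ and has variance at most $2da^2$. So with conditional probability at least $ca$, both $|W^A(0)|\le a$ and $\|R\|\le2a\sqrt d$. As $3a\sqrt d\le\varepsilon$ for large $n$,
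$$\Phi(\varepsilon)\le d\log(\tau/a)+Cd+C\log n.$$

Now put $\zeta=n^{-\eta}a\sqrt d$, which tends to zero. We have $\zeta/(\tau\sqrt d)=n^{-\eta}a/\tau$ and $\tau/a\le n$. Proposition 1, with $\delta$ small in terms of $\eta$, therefore gives for large $n$
$$\Phi(\zeta)\ge d\log(\tau/a)+\tfrac\eta2\,d\log n.$$
By (2), $\mathcal R_n\ge n^{-4\eta}d/(2n)\ge n^{-4\eta}L_n/(2n)$. ∎

### 6.2. Proof of Theorem 2

*Upper bound.* A function $f_0\in\mathcal F_{deep}$ depends on at most $s=p_1t_0$ coordinates. It is Hölder continuous with exponent $\bar\alpha=\prod_{l\ge0}(\beta_l\wedge1)$, uniformly over the class.

Fix $m\ge3$. Consider the architecture with $m+1$ layers of $ms$ units, followed by layers of $p_1,\dots,p_{q^*},1$ units. It has fixed positive prior probability. Apply Proposition 2 to each relevant coordinate, on disjoint sets of units, with accuracy $\varepsilon'=\varepsilon^{1/\bar\alpha}$.

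The remaining layers apply approximations of $h_0,\dots,h_{q^*}$ to the recovered coordinates. By mollification and Lemma 2, a unit approximates a component of $h_i$ within $C\varepsilon^{1/\alpha_i}$, uniformly on its whole input cube, at cost $\preceq\varepsilon^{-t_i/(\alpha_i\beta_i)}\le\varepsilon^{-\omega}$. The map $h_{q^*}\circ\dots\circ h_{i+1}$ is $\alpha_i$-Hölder. Replacing the layers one at a time thus changes the output by at most $C\varepsilon$. Hence
$$\Phi(C\varepsilon)\preceq\varepsilon^{-\omega}+\min\{d,\ (\lambda/\varepsilon')^{2/3}+\lambda^2\varepsilon'^{-2/m}\}.$$
Since $\varepsilon'\ge n^{-C}$ and $m$ is arbitrary, the factor $\varepsilon'^{-2/m}$ can be dropped.

If $\bar\alpha=1$, then $\varepsilon'=\varepsilon$. Otherwise let $i$ be the first index with $\beta_i<1$. Then $1/\bar\alpha=1/(\alpha_i\beta_i)\le\omega$, and
$$(\lambda/\varepsilon')^{2/3}\le\lambda^2+1/\varepsilon'\le\lambda^2+\varepsilon^{-\omega}.$$
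In both cases,
$$\Phi(C\varepsilon)\preceq\varepsilon^{-\omega}+\min\{d,\ (\lambda/\varepsilon)^{2/3}+\lambda^2\}.$$
The last minimum is at most $L_n$. This is clear if $L_n=d$. If not, then $n\varepsilon^2\ge(\lambda\sqrt n)^{1/2}$, which gives $(\lambda/\varepsilon)^{2/3}\le(\lambda\sqrt n)^{1/2}$.

*Lower bound.* The class contains $f_0(x)=\delta x_1$ for all $0<\delta\le1$. Condition on the architecture and on all layers but the first. Apply Theorem 4(i) with $F(t)=t$ and $G=\delta^{-1}g_q\circ\dots\circ g_1$. Since $Ed_1<\infty$,
$$\Phi(\zeta)\ge\frac{c}{\log n}\min\{d,\ (\lambda\delta/\zeta)^{2/3}+\lambda^2\}-C\qquad\text{for }\zeta\le\varepsilon_0\delta. \tag{3}$$
Put $L=n^{-\eta}L_n$.

*Case A: $\lambda^2\ge L$.* Take $\delta^2=n^{-\eta}L/n$. With $q=d_1=1$, Lemma 2 shows that the last unit is uniformly smaller than $\delta$ at cost $\preceq1$. Thus $\Phi(2\delta)\preceq1$. On the other hand, (3) gives $\Phi(\varepsilon_0\delta)\ge cL/\log n-C$. By (2), $\mathcal R_n\ge c\delta^2=cn^{-2\eta}L_n/n$.

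*Case B: $\lambda^2<L$.* Then $L_n\le(\lambda\sqrt n)^{1/2}+n^{-\eta}L_n$, so $L\le(\lambda\sqrt n)^{1/2}$ for large $n$. Take
$$\varepsilon^2=L/n,\qquad \delta=L^2/(\lambda\sqrt n)\le1.$$
Then $\varepsilon/\delta=\lambda L^{-3/2}\le1/L$ and $(\lambda\delta/\varepsilon)^{2/3}=L$.

Apply Proposition 2 with accuracy $\varepsilon/\delta$ and $m$ arbitrarily large, and let a final unit approximate $u\mapsto\delta u$. This gives $\Phi(2\varepsilon)\preceq L$. Since $d\ge n^\eta L$, (3) gives
$$\Phi(n^{-\eta}\varepsilon)\ge cn^{2\eta/3}L/\log n-C.$$
By (2), $\mathcal R_n\ge n^{-3\eta}L_n/(2n)$. ∎

### 6.3. Proof of Theorem 3

Let $H(\varepsilon)=(\lambda/\varepsilon)^{2/3}+\lambda^2\varepsilon^{-2/D}$. By the definition of $r_n$,
$$nr_n^2\le H(r_n)\le2nr_n^2,\qquad n^{-3/8}\le r_n\le n^{-c}.$$
Use Proposition 2 with $m=D$, followed by a unit approximating $F$ and, in any further layers, units approximating the identity. This gives $\Phi(Cr_n)\preceq nr_n^2$. Lemma 1(a) and Markov's inequality yield the upper bound.

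Next condition on the layers after the first and use both parts of Theorem 4. As $d\ge n$, there is $c'>0$ such that for large $n$
$$\Phi(n^{-\eta}r_n)\ge\frac{c}{\log n}\min\{d,H(n^{-\eta}r_n)\}-C\ge n^{c'}nr_n^2.$$
The lower bound follows from (2). ∎

## 7. Dimension-dependent bounds on prior mass

### 7.1. Upper bounds

The next theorem is non-asymptotic and does not require (1).

**Theorem 4.** *Let $f_0(x)=F(x_1,\dots,x_s)$, where $F\in C^1(I^s)$ is non-constant. Let $d\ge2s$, $\tau>0$ and $\lambda=\tau d$. Let $U=(U_1,\dots,U_D)$ have independent $\mathsf{HGP}(\tau)$ components on $I^d$, and let $G:I^D\to\mathbb R$ be any Borel function.*

(i) *There are $c,C,\varepsilon_0>0$, depending only on $F$, such that for $\varepsilon\le\varepsilon_0$*
$$P(\|G\circ U-f_0\|\le\varepsilon)\le CD\exp\Big\{-c\,\frac{\min\{d,\ (\lambda/\varepsilon)^{2/3}+\lambda^2\}}{\log(2+\lambda)}\Big\}.$$

(ii) *There are $c,C,\varepsilon_0>0$, depending only on $F$ and $D$, such that for $\varepsilon\le\varepsilon_0$*
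$$P(\|G\circ U-f_0\|\le\varepsilon)\le C\exp\big\{-c\min\{d,\ \lambda^2\varepsilon^{-2/D}\}\big\}.$$

For one layer we also need a bound with a nearly sharp constant in the exponent.

**Proposition 1.** *Assume (1), fix $\delta\in(0,1)$, and let $\zeta=\zeta_n\to0$. If $U\sim\mathsf{HGP}(\tau)$, then for large $n$, with $c,C$ depending on $\delta$,*
$$P(\|U\|\le\zeta)\le\Big[Cd^{\delta}\Big(\frac{\zeta}{\tau\sqrt d}\Big)^{1-\delta}\Big]^d+e^{-cd^2}.$$

Both results are proved in Appendix A.

### 7.2. Lower bounds

Fix $p$. We say that a smooth function $g=g_n$ on $[-\frac32,\frac32]^p$ has *frequencies* $B_1,\dots,B_p\in[1,n^C]$ if
$$\|\partial^{\boldsymbol k}g\|_\infty\le C_{\boldsymbol k}\prod_jB_j^{k_j}\qquad\text{for all }\boldsymbol k\in\mathbb N_0^p,$$
with constants independent of $n$.

A function in a $\beta$-Hölder ball on $I^p$ is within $CB^{-\beta}$ of a function with frequencies $B,\dots,B$. To see this, extend it to $\mathbb R^p$ and convolve, at bandwidth $1/B$, with a Schwartz kernel of integral one whose higher moments vanish. We call this *mollification*. A variable on which $g$ does not depend has frequency $1$.

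In the following statements (1) is assumed and $M>0$ is an arbitrary fixed number.

**Lemma 2.** *Let $g$ have frequencies $B_1,\dots,B_p$. Let $A_1,\dots,A_p$ be independent horseshoe variables with scale in $[n^{-C},C]$. Then the event $\{\sup_{I^p}|W^A-g|\le n^{-M}\}$ has cost $\preceq\prod_jB_j$.*

**Lemma 3.** *Let $g$ depend on $p$ of the $d$ coordinates, with frequencies $B_1,\dots,B_p$. Let $n^{-C}\le\sigma\le1$, and let $U\sim\mathsf{HGP}(\tau)$ on $I^d$. Then the event $\{\mu(|U-\Psi(g)|>\sigma)\le n^{-M}\}$ has cost*
$$\preceq\prod_jB_j+\min\{d,\lambda^2/\sigma^2\}.$$

**Proposition 2** (coding). *Fix $m\ge1$, and suppose that $m\ne2$ or $\lambda\ge1$. Let $n^{-C}\le\varepsilon\le1$ and $j\le d$. In a fixed architecture, select $m$ units in each of the layers $g_0,\dots,g_m$. Let $\hat x(x)$ be the component of $g_m\circ\dots\circ g_0(x)$ given by the first selected unit of $g_m$. There is an event, depending only on the selected units, on which $\mu(|\hat x-x_j|>\varepsilon)\le n^{-M}$, and whose cost is*
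$$\preceq1+\min\{d,\ (\lambda/\varepsilon)^{2/3}+\lambda^2\varepsilon^{-2/m}\}.$$

These three results are proved in Appendix B.

## Appendix A. Proof of Theorem 4 and Proposition 1

### A.1. Irrelevant coordinates act as independent noise

Call a variable $Z$ *$\ell$-sub-Gaussian* if $Ee^{\theta Z}\le e^{\theta^2\ell^2/2}$ for all real $\theta$. The parameter is subadditive under arbitrary sums, by Hölder's inequality. It is preserved under averages, by Jensen's inequality.

Let $\nu$ be a probability measure on a Euclidean set. Let $N$ be a measurable centred Gaussian field with values in $\mathbb R^p$, such that $N(x)$ is standard normal for $\nu$-almost every $x$. Put
$$\kappa(N)=\sup\Big\{\operatorname{Var}\int\langle u,N\rangle\,d\nu:\ \int|u|^2d\nu\le1\Big\}.$$
A scalar field has $\kappa\le1$. Concatenating two fields gives at most the sum of their values of $\kappa$. Concatenating independent fields gives the maximum.

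**Lemma 4.** *Let $\psi$ be bounded and measurable, and suppose that $\psi(x,\xi)$ is $\ell$-sub-Gaussian for every $x$. Then $\int\psi(x,N(x))\,d\nu(x)$ is $\ell\sqrt{\kappa(N)}$-sub-Gaussian.*

*Proof.* We use the Gaussian Brascamp–Lieb inequality in the form of Chen, Dafnis and Paouris [8, Theorem 1(i)]. If $Z_1,\dots,Z_r$ are jointly Gaussian standard normal vectors whose joint covariance matrix has operator norm $v$, then for $\varphi_l\ge0$
$$E\prod_l\varphi_l(Z_l)\le\prod_l\big(E\varphi_l(Z_l)^v\big)^{1/v}.$$

Let $P_x$ be the orthogonal projection, in the Gaussian Hilbert space of $N$, onto the span of the components of $N(x)$. Then $\kappa(N)=\|\int P_x\,d\nu\|_{op}$.

Draw $x^1,x^2,\dots$ independently from $\nu$. The covariance matrix of $(N(x^l))_{l\le r}$ has norm $v_r=\|\sum_{l\le r}P_{x^l}\|_{op}$. The law of large numbers for Hilbert–Schmidt operators gives $v_r/r\to\kappa(N)$ almost surely. Given the points, the inequality above yields
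$$E\exp\Big\{\frac\theta r\sum_{l\le r}\psi(x^l,N(x^l))\Big\}\le\exp\Big\{\frac{\theta^2\ell^2v_r}{2r}\Big\}.$$
Let $r\to\infty$, using the law of large numbers and Fatou's lemma. ∎

**Lemma 5.** *Let $r\in\{1,2\}$. Suppose that $A_j\ge a$ for all $j$ in a set $J$ of size $k\ge r$, and that $x_J$ is uniform on $I^J$ under $\nu$. Then $W^A$ has the law of $V+\sigma N$, where $V$ and $N$ are independent centred Gaussian fields, $N$ has unit variance, and*
$$\kappa(N)\le\binom kr^{-1},\qquad \sigma^2(x)=(2a^2)^re^{-2a^2|x_J|^2}\sum_{T\subset J,\,|T|=r}\ \prod_{j\in T}x_j^2.$$
*If $1\notin J$ and $x'=(x_2,\dots,x_d)$ is fixed, then $t\mapsto V(t,x')$ has covariance $(1-\sigma^2)e^{-A_1^2(t-t')^2}$.*

*Proof.* Let $\mathcal K'$ be the kernel with squared scalings $A_j^2-a^2\mathbf 1_{j\in J}$. Then
$$\mathcal K_A(x,y)=\mathcal K'(x,y)\,e^{-a^2|x_J|^2}e^{-a^2|y_J|^2}\prod_{j\in J}\sum_{l\ge0}\frac{(2a^2x_jy_j)^l}{l!}.$$
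Expanding the product writes $\mathcal K_A$ as a sum of covariance kernels. The multilinear terms of degree $r$ form the covariance of $\sigma N$, where
$$N=\sum_{|T|=r}e_TW'_T,\qquad e_T(x)=\frac{\prod_{j\in T}x_j}{\big(\sum_{|T'|=r}\prod_{j\in T'}x_j^2\big)^{1/2}},$$
and the $W'_T$ are independent copies of a field $W'$ with kernel $\mathcal K'$. The remaining terms define $V$, and the last assertion follows by subtraction.

By symmetry, the $e_T$ are orthogonal in $L^2(\nu)$, with squared norm $\binom kr^{-1}$. Bessel's inequality gives
$$\operatorname{Var}\int uN\,d\nu=E\sum_T\Big(\int uW'e_T\,d\nu\Big)^2\le\binom kr^{-1}\int u^2d\nu.\qquad∎$$

### A.2. Proof of Theorem 4

After permuting coordinates and possibly changing the signs of $F$ and $G$, we may assume that $\partial_1F\ge c_0>0$ on a box $[t_0-2b,t_0+2b]\times B'\subset I^s$. Let $\nu$ be uniform on $[t_0-b,t_0+b]\times B'\times I^{d-s}$.

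Write $U=\Psi(W)$ with $W=(W_1,\dots,W_D)$, and let $A_{ij}$ be the scalings of $W_i$. Put $f=G\circ U$ and $\mathcal E=\{\|f-f_0\|\le\varepsilon\}$. Let $h=C_1\varepsilon$ and $x^\pm=(x_1\pm h,x_2,\dots,x_d)$. We take $C_1$ large, and then $\varepsilon_0$ so small that $h\le b/2$.

The measure $\nu$ and its two translates have bounded densities with respect to $\mu$. By Chebyshev's inequality, on $\mathcal E$,
$$\nu(|f-f_0|<c_0h)\ge\tfrac{19}{20},\qquad \nu\big(f(x^+)>f_0(x)\big)\ge\tfrac{19}{20},\qquad \nu\big(f(x^-)>f_0(x)\big)\le\tfrac1{20}. \tag{4}$$
Since $f_0$ has slope at least $c_0$ in $x_1$, we also have
$$\sup_{y\in\mathbb R}\ \nu(|f_0-y|<c_0h)\le h/b. \tag{5}$$

*Step 1: extracting the noise.* Let $1\le k\le c_1d$ and $a_k=c_1\lambda/k$, with $c_1$ as in Lemma 6(b). Outside an event of probability $De^{-k/4}$, each unit $i$ has a set $J_i\subset\{s+1,\dots,d\}$ of $k$ scalings that are at least $a_k$. We condition on such scalings from now on.

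Apply Lemma 5 with $r=1$ and $a=a_k\wedge k^{-1/2}$ to each unit. This gives $W=V+\sigma N$, where $N$ is $\mathbb R^D$-valued and $\kappa(N)\le1/k$.

Let $\mathcal X=\{x:|x_{J_i}|^2\ge k/6\text{ for all }i\}$. Hoeffding's inequality gives $\nu(\mathcal X^c)\le De^{-k/18}$. Every bound below contains a term $CDe^{-ck}$, so we may assume $\nu(\mathcal X^c)\le1/10$. On $\mathcal X$, for all $i$,
$$\sigma_i(x)\ge\varsigma:=c_2\min\{1,\lambda/\sqrt k\},$$
where $c_2\in(0,1)$ is absolute. Neither $\sigma$ nor $\mathcal X$ involves $x_1$.

For a Borel function $\varphi$ with values in $[0,1]$, set $\bar\varphi(x,y)=E\varphi(x,y+\sigma(x)\xi)$. Hoeffding's lemma and Lemma 4, applied conditionally on $V$, give
$$P\Big(\Big|\int\varphi(x,W(x))\,d\nu-\int\bar\varphi(x,V(x))\,d\nu\Big|>\tfrac1{10}\Big)\le2e^{-ck}. \tag{6}$$
The same holds with $W(x^\pm),V(x^\pm)$ in place of $W(x),V(x)$.

*Step 2: $D$ noisy units have limited capacity.* Take $\varphi(x,y)=\mathbf 1\{|G(\Psi(y))-f_0(x)|<c_0h\}$. For $x\in\mathcal X$ and any $y$, the law of $\Psi(y+\sigma(x)\xi)$ is bounded above by the measure
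$$\Big(\delta_{-1}+\delta_1+\frac{\mathrm{Leb}_I}{2\varsigma}\Big)^{\otimes D}.$$
This measure does not depend on $x$ or $y$, and its mass is at most $(3/\varsigma)^D$. By (5) and Fubini's theorem,
$$\int\bar\varphi(x,V(x))\,d\nu\le\tfrac1{10}+\frac hb\Big(\frac3\varsigma\Big)^D.$$

Take $k=\lfloor c\min\{d,\lambda^2\varepsilon^{-2/D}\}\rfloor$. If $c$ and $\varepsilon_0$ are small in terms of $F$ and $D$, the last term is at most $1/2$. Then (4) and (6) give $P(\mathcal E)\le CDe^{-ck}$. This proves (ii). Here and below, the claimed bound is trivial when $k=0$.

*Step 3: a reflection argument.* We show that for every $k$ as in Step 1,
$$P(\mathcal E)\le CDe^{-ck}+e^{-c\varsigma/\varepsilon}, \tag{7}$$
with constants independent of $D$. As in the Ziv–Zakai bound [25], we compare two nearby values of the signal.

Take $\varphi(x,y)=\mathbf 1\{G(\Psi(y))>f_0(x)\}$. By (4) and (6), on $\mathcal E$ and outside an event of probability $4e^{-ck}$,
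$$Z:=\int_{\mathcal X}\big[\bar\varphi(x,V(x^+))-\bar\varphi(x,V(x^-))\big]\,d\nu\ge\tfrac9{10}-\tfrac2{10}-\tfrac1{10}=\tfrac35.$$
It suffices to prove that $Z$ is $C\sqrt{h/\varsigma}$-sub-Gaussian. By Jensen's inequality we may fix $(x_2,\dots,x_d)$ satisfying the condition that defines $\mathcal X$, and average only over $t=x_1\in[t_0-b,t_0+b]$. We suppress the fixed coordinates.

The function $\bar\varphi(t,\cdot)$ is $1/\varsigma$-Lipschitz for the Euclidean norm, by the total variation bound for shifted Gaussian laws. The processes $V_i(t)$ are independent and stationary, with covariances $(1-\sigma_i^2)e^{-B_i^2(t-t')^2}$, where $B_i=A_{i1}$. Write
$$V_i(t\pm h)=\mathsf a_iS_i(t)\pm\mathsf b_i\Delta_i(t),$$
where $S_i$ and $\Delta_i$ have unit variance and $\mathsf a_i,\mathsf b_i>0$. For each $t$, the vector $(S(t),\Delta(t))$ is standard normal in $\mathbb R^{2D}$. Moreover $\mathsf b_i^2\le2B_i^2h^2$.

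Let $p_B(w)=(2\sqrt\pi B)^{-1}e^{-w^2/4B^2}$. The spectral densities of $S_i$ and $\Delta_i$ are
$$\frac{2\cos^2(wh)\,p_{B_i}(w)}{1+e^{-4B_i^2h^2}}\qquad\text{and}\qquad\frac{2\sin^2(wh)\,p_{B_i}(w)}{1-e^{-4B_i^2h^2}}.$$
Both are at most $C/B_i$, since $\sin^2(wh)\le\min\{1,B_i^2h^2\}(1+w^2/B_i^2)$. Plancherel's identity then gives
$$\kappa(S_i,\Delta_i)\le C/(1\vee B_i). \tag{8}$$

Sort the units into the classes $\mathcal C_l=\{i:2^l\le1\vee B_i<2^{l+1}\}$, $l\ge0$. The integrand of $Z$ is $\psi(t,S(t),\Delta(t))$, where
$$\psi(t,u,v)=\bar\varphi(t,\mathsf au+\mathsf bv)-\bar\varphi(t,\mathsf au-\mathsf bv).$$
Let $\psi^{(l)}$ be obtained from $\psi$ by integrating out, against the standard normal law, the $v_i$ in classes of index less than $l$. Since $\psi$ is odd in $v$, we have $\psi^{(l)}=0$ for large $l$. Thus $\psi=\sum_l\psi_l$, where $\psi_l=\psi^{(l)}-\psi^{(l+1)}$.

As a function of $(v_i)_{i\in\mathcal C_l}$ alone, $\psi_l$ has Gaussian mean zero, oscillation at most $2$, and Lipschitz constant at most $6\cdot2^lh/\varsigma$. By Hoeffding's lemma and Gaussian concentration, it is sub-Gaussian in these variables with parameter
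$$\ell_l=\min\{1,\ 6\cdot2^lh/\varsigma\},$$
whatever the values of the other variables.

Condition on the paths of the units in classes of index less than $l$. By (8), the field formed by the remaining pairs $(S_i,\Delta_i)$ has $\kappa\le C2^{-l}$. Lemma 4 shows that the average over $t$ of $\psi_l(t,S(t),\Delta(t))$ is $C2^{-l/2}\ell_l$-sub-Gaussian. Finally,
$$\sum_{l\ge0}2^{-l/2}\min\{1,\ 6\cdot2^lh/\varsigma\}\le C\sqrt{h/\varsigma}.$$
This proves (7).

*Step 4: without freezing there is no signal.* Take $k=\lfloor c\min\{d,\lambda^2\}/\log(2+\lambda)\rfloor$ with $c$ small, and condition on scalings as in Step 1. Schur's test gives
$$\kappa(W_i)\le\sup_x\int\mathcal K_{A_i}(x,y)\,d\nu(y)\le\big(1-c'\min\{1,a_k^2\}\big)^k\le e^{-c''\min\{k,\lambda^2/k\}}\le C/k.$$
Let $\varphi$ be as in Step 2. By (5), $\int E\varphi(x,\xi)\,d\nu\le1/2$. Lemma 4, applied to the field $W$ itself, and (4) now give $P(\mathcal E)\le CDe^{-ck}$.

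*Step 5: conclusion.* Let $k_*=\min\{d,(\lambda/\varepsilon)^{2/3}\}$. If $k_*\le\lambda^2$, the minimum in (i) is at most $2\min\{d,\lambda^2\}$, and Step 4 gives (i).

Otherwise that minimum is at most $2k_*$. Take $k=\lfloor c_1k_*\rfloor$ in (7). Then $\varsigma/\varepsilon\ge c_2\lambda/(\varepsilon\sqrt{k_*})\ge c_2k_*$, and (i) follows. ∎

### A.3. Proof of Proposition 1

Write $U=\Psi(W^A)$ and $\mathcal E=\{\|U\|\le\zeta\}$, with $\zeta<1/2$. On $\mathcal E$ we have $\mu(|W^A|\le2\zeta)\ge3/4$. Let $\mathcal B$ be the event that more than $\delta d$ scalings exceed $d^{-1/2}$.

*Scalings in $\mathcal B$.* Apply Lemma 5 with $r=2$, $k=\lceil\delta d\rceil$, $a=d^{-1/2}$ and $\nu=\mu$. On the set $\{|x_J|^2\ge k/6\}$, for large $d$,
$$\sigma^2(x)\ge2e^{-2}d^{-2}(|x_J|^4-k)\ge c.$$
Hence, for every value of $V$,
$$\int P_\xi(|V(x)+\sigma(x)\xi|\le2\zeta)\,d\mu\le e^{-k/18}+C\zeta\le\tfrac12.$$
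Lemma 4 gives $P(\mathcal E\mid A)\le e^{-cd^2}$.

*Scalings outside $\mathcal B$.* Let $\mathsf X$ be the $d\times d$ matrix whose rows $x^1,\dots,x^d$ are independent draws from $\mu$. Let $\Gamma_A$ be the Gram matrix of $\mathcal K_A$ at these points. Bounding the Gaussian density by its maximum gives
$$(3/4)^dP(\mathcal E\mid A)\le P\big(\max_l|W^A(x^l)|\le2\zeta\mid A\big)\le E\min\{1,(4\zeta)^d(\det\Gamma_A)^{-1/2}\}.$$

Put $A_j'=A_j\wedge d^{-1/2}$. The matrix $\Gamma_A$ is the entrywise product of $\Gamma_{A'}$ and a correlation matrix. By Oppenheim's inequality [15], such a product does not decrease the determinant. Keeping only the linear terms in the expansion of $\mathcal K_{A'}$, and using $\sum_jA_j'^2\le1$, we get
$$(\det\Gamma_A)^{1/2}\ge(\det\Gamma_{A'})^{1/2}\ge e^{-d}\,|\det\mathsf X|\prod_jA_j'.$$

Let $r=1-\delta$. By Ball's theorem [1], sections of codimension $j$ of a cube of volume one have volume at most $2^{j/2}$. So the projection of $x\sim\mu$ on any $j$-dimensional subspace has density at most $1$. Its norm is therefore below $u\sqrt j$ with probability at most $1\wedge(Cu)^j\le Cu$, and has moment of order $-r$ at most $Cj^{-r/2}$.

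Now $|\det\mathsf X|$ is the product of the distances of the rows to the spans of their predecessors. Successive conditioning gives
$$E|\det\mathsf X|^{-r}\le C^d(d!)^{-r/2}\le(Cd^{-r/2})^d.$$
Since $\min\{1,y\}\le y^r$,
$$P(\mathcal E\mid A)\le\big[C(\zeta/\sqrt d)^r\big]^d\prod_jA_j'^{-r}.$$
Outside $\mathcal B$, the product is at most $d^{\delta d}\prod_j(1\vee A_j^{-r})$. By Lemma 6(a) and $\tau\le1$, this has expectation at most $(Cd^\delta\tau^{-r})^d$. ∎

## Appendix B. Lower bounds on prior mass

### B.1. Proof of Lemma 2

This is the approximation argument of [22, 2]. Multiply $g$ by a fixed smooth cutoff that equals one on $I^p$ and is supported in $(-\frac32,\frac32)^p$. The frequencies are unchanged.

Fix $\eta>0$ and condition on $A_j\in[n^\eta B_j,2n^\eta B_j]$ for all $j$. By Lemma 6(a), this event has cost $O(\log n)$. Let $v$ be a real Schwartz function whose Fourier transform is compactly supported and equals one near zero. Put $v_A(x)=\prod_jA_jv(A_jx_j)$.

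Taylor's formula gives $\|v_A*g-g\|_\infty\le C_rn^{-\eta r}$ for every $r$. On the support of $\hat v_A$, the spectral density of $W^A$ is at least $c/\prod_jA_j$. So $v_A*g$ has squared norm at most $C\prod_jA_j$ in the reproducing kernel Hilbert space of $W^A$.

For $A_j\ge1$ and $\epsilon\le1/2$, the small ball estimate of [2], also given in [7, Lemma 3], reads
$$-\log P(\|W^A\|_\infty\le\epsilon)\le C_p\log^{p+1}(\max_jA_j/\epsilon)\prod_jA_j.$$
By the Cameron–Martin inequality, the total cost is at most $Cn^{p\eta}\log^{p+1}(n)\prod_jB_j$. Since $\eta$ is arbitrary, the lemma follows. ∎

### B.2. Proof of Lemma 3

We compare with the process restricted to the relevant coordinates, as in [7], but only in $\mu$-measure. Write $x=(y,z)$, where $y$ collects the $p$ variables of $g$. Let $w(z)=\sum A_j^2x_j^2$, the sum being over the other variables. Then
$$W^A(y,z)=e^{-w(z)}W^A(y,0)+R(y,z).$$
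A covariance computation shows that, given $A$, the field $R$ is independent of $W^A(\cdot,0)$. Its variance is $1-e^{-2w(z)}\le2w(z)$.

Put $v=(\sigma/\log n)^2$. Consider the event that the squares of the irrelevant scalings sum to at most $v$, and the event that $\|W^A(\cdot,0)-g\|_\infty\le\sigma/4$. They are independent, and by Lemmas 6(c) and 2 their intersection has the stated cost.

On this intersection, for large $n$, we have $|W^A-g|\le\sigma/2+|R|$. For each $x$, the conditional probability of $|R(x)|>\sigma/2$ is at most $2e^{-\log^2(n)/16}$. By Fubini's theorem and Markov's inequality, $\mu(|R|>\sigma/2)\le n^{-M}$ with conditional probability at least $1/2$. Finally, $\Psi$ is $1$-Lipschitz. ∎

### B.3. Proof of Proposition 2

Write $t=x_j$. Let one first-layer unit approximate $t$ within $\varepsilon/2$, and let later units approximate the identity. By Lemmas 2 and 3, this costs $\preceq1+\min\{d,\lambda^2/\varepsilon^2\}$. This gives the bound $1+d$, and it settles the cases $m=1$ and $\lambda\le\varepsilon$.

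Assume now $m\ge2$ and $\lambda>\varepsilon$. Put
$$\sigma=\min\{(\lambda^2\varepsilon)^{1/3},\varepsilon^{1/m}\}\in[\varepsilon,1],\qquad Q=\big\lceil(\sigma/\varepsilon)^{1/(m-1)}\big\rceil.$$
Then
$$Q\sigma\le2,\qquad \sigma Q^{1-m}\le\varepsilon,\qquad Q^{m-1}+\frac{\lambda^2}{\sigma^2}\le C\big\{(\lambda/\varepsilon)^{2/3}+\lambda^2\varepsilon^{-2/m}\big\}. \tag{9}$$

*Nested tori.* Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Define $\Theta_l:(-2,2)\times\mathbb T^{l-1}\to(-1,1)^l$ by $\Theta_1(\theta_0)=\theta_0/2$ and, with $y=\Theta_l(\theta_0,\dots,\theta_{l-1})$,
$$\Theta_{l+1}(\theta_0,\dots,\theta_l)=\Big(\frac{2+y_1}3\cos\theta_l,\ \frac{2+y_1}3\sin\theta_l,\ y_2,\dots,y_l\Big).$$
Each $\Theta_l$ is a diffeomorphism onto an open set.

Having built all these maps, exchange the last two arguments of $\Theta_l$ for each $l\ge3$, and keep the same name. Then for every $l\ge2$, the coordinate $\theta_{l-2}$ of $u=\Theta_l(\theta)$ is a function of $(u_1,u_2)$ alone.

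*Encoder.* The components of $t\mapsto\Theta_m(t,Qt,\dots,Q^{m-1}t)$ have frequency $Q^{m-1}$. Apply Lemma 3 to the $m$ selected units of $g_0$, with tolerance $\sigma/\log n$ and with $M+1$ in place of $M$. The cost is $\preceq Q^{m-1}+\lambda^2/\sigma^2$.

The set $\Theta_m(I\times\mathbb T^{m-1})$ is a compact subset of the image of $\Theta_m$. So for large $n$, outside a set of $\mu$-measure $n^{-M}$, these units output $u=\Theta_m(\theta)$ with
$$\theta_l=Q^lt+e_l,\qquad |e_l|\le C\sigma/\log n,\qquad 0\le l<m. \tag{10}$$

*Decoder.* Let $\varrho:\mathbb T\to[-\frac18,\frac18]$ be smooth, with $\varrho(y)=y$ for $|y|\le\frac1{10}$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-\frac32,\frac32]$, and supported in $[-\frac74,\frac74]$. For $l\ge2$ and $u=\Theta_l(\theta)$, set
$$\mathcal D_l(u)=\chi(\theta_0)\,\Theta_{l-1}\Big(\theta_0,\dots,\theta_{l-3},\ \theta_{l-2}+\frac1Q\,\varrho(\theta_{l-1}-Q\theta_{l-2})\Big),$$
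and set $\mathcal D_l=0$ outside the image of $\Theta_l$. This is well defined because $Q$ is an integer.

The map $\mathcal D_l$ is smooth, with values in $I^{l-1}$. A factor $Q$ arises only when a derivative falls on $\theta_{l-2}$, which depends on $(u_1,u_2)$ alone. So its components have frequencies $Q,Q,1,\dots,1$.

Suppose that (10) holds. Modulo $2\pi$ we have $\theta_{m-1}-Q\theta_{m-2}=e_{m-1}-Qe_{m-2}$, which tends to zero uniformly by (9). Hence
$$\mathcal D_m(u)=\Theta_{m-1}\big(\theta_0,\dots,\theta_{m-3},\ Q^{m-2}t+e_{m-1}/Q\big).$$
This is again of the form (10), with one coordinate fewer and with the last error divided by $Q$. By induction and (9),
$$2\,\mathcal D_2\circ\dots\circ\mathcal D_m(u)=t+e_{m-1}Q^{1-m}=t+O(\varepsilon/\log n).$$

*Cost of decoding.* Let selected units of $g_1,\dots,g_{m-1}$ approximate the components of $\mathcal D_m,\dots,\mathcal D_2$. Let the first selected unit of $g_m$ approximate $u\mapsto\Psi(2u)$. We ask for error at most $n^{-M'}$ on the whole input cube, so the outputs of unselected units do not matter.

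All the target maps have Lipschitz constants at most $n^C$. For $M'$ large, the accumulated error is thus below $\varepsilon/2$. By Lemma 2, the cost is $\preceq Q^2$.

If $m\ge3$, then $Q^2\le Q^{m-1}$. If $m=2$ and $\lambda\ge1$, then $Q^2\le4\lambda^2/\sigma^2$. In both cases (9) completes the proof. ∎

## Appendix C. The horseshoe distribution

**Lemma 6.** *Let $A,A_1,\dots,A_d$ be independent horseshoe variables of scale $\tau$, and let $\lambda=\tau d$.*

(a) *For $t\le1$, $P(A\le\tau t)\ge ct$. For $t\ge1$,*
$$c/t\le P(\tau t\le A\le2\tau t)\le P(A\ge\tau t)\le1/t.$$
*For $0<r<1$, $EA^{-r}=C_r\tau^{-r}<\infty$.*

(b) *There is an absolute $c_1\in(0,1)$ such that the following holds for $1\le k\le c_1d$. Among any given set of at least $d/2$ of the $A_j$, at least $k$ exceed $c_1\lambda/k$, except with probability at most $e^{-k/4}$.*

(c) *If $\tau,v\le1$, then $-\log P(\sum_jA_j^2\le v)\le C+C\min\{\lambda^2/v,\ d\log(2d/v)\}$.*

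*Proof.* (a) Write $A=\tau|\xi|Z$, with $Z$ half-Cauchy. The lower bounds follow by restricting to $|\xi|\in[1/2,1]$. The upper bound follows from $P(Z\ge u)\le2/(\pi u)$. Both $|\xi|$ and $Z$ have bounded densities, which gives the negative moments.

(b) Use (a) with $t=c_1d/k$. For $c_1$ small, the number of exceedances is binomial with mean at least $2k$. Apply Chernoff's bound.

(c) The second bound follows from (a) by requiring $A_j\le\sqrt{v/d}$ for all $j$. For the first, (a) shows that $A$ is stochastically dominated by $C\tau/|\xi|$ when $C$ is large. The variable $\xi^{-2}$ is stable of index $1/2$, so $\sum_{j\le d}\xi_j^{-2}$ has the law of $d^2\xi^{-2}$. Therefore
$$P\Big(\sum_jA_j^2\le v\Big)\ge P\big(|\xi|\ge C\lambda/\sqrt v\big)\ge ce^{-C^2\lambda^2/v}.\qquad∎$$

## Appendix D. Fractional posteriors

*Proof of Lemma 1.* We follow the usual argument, as in [3, 14]. Let $\Lambda_f$ be the likelihood ratio of $f$ to $f_0$. Let $\bar\Pi$ be $\Pi$ conditioned on $\|f-f_0\|\le\varepsilon$, and put $Z=\int\log\Lambda_f\,d\bar\Pi$. Jensen's inequality gives
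$$\log\int\Lambda_f^\rho\,d\Pi\ge-\Phi(\varepsilon)+\rho Z.$$
Since $|f-f_0|\le2$, we have $EZ\ge-Cn\varepsilon^2$ and $\operatorname{Var}Z\le Cn\varepsilon^2$. Chebyshev's inequality and $E\Lambda_f^\rho\le1$ then give (b).

For $\rho<1$,
$$E\Lambda_f^\rho=\Big(\int e^{-\rho(1-\rho)(f-f_0)^2/2\sigma_0^2}\,d\mu\Big)^n\le e^{-cn\|f-f_0\|^2}.$$
By Jensen's inequality,
$$cn\int\|f-f_0\|^2d\Pi_\rho(f\mid X,Y)\le\log\int e^{cn\|f-f_0\|^2}\Lambda_f^\rho\,d\Pi-\log\int\Lambda_f^\rho\,d\Pi.$$
The first term on the right has non-positive expectation. Taking expectations gives (a). ∎
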